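\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}\def\R{\mathbb{R}}\def\T{\mathbb{T}}
\def\cN{\mathcal{N}}\def\cL{\mathcal{L}}
\def\eps{\varepsilon}\def\phi{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Gaussian fields obtained by aggregation of autoregressive fields:\\ nearest neighbors suffice exactly up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Gaussian fields on $\Z^d$, $d\ge2$, that arise by aggregation of independent autoregressive fields with random real coefficients, subject only to a non-vanishing symbol and a finite variance. They are the centered stationary Gaussian fields whose spectral density has a strictly positive, lower semicontinuous version. Interactions of range two produce all of them in every dimension. Nearest neighbor interactions produce all of them if and only if $d\le3$. Given $0<\gamma<d$, nearest neighbors produce every long memory singularity $|\lambda|^{-\gamma}b(\lambda/|\lambda|)$ with $b$ even, positive and continuous, as a vague scaling limit of the spectral measure, if and only if $d\le 3$ or $(d,\gamma)=(4,3)$.
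\end{abstract}

\section{Introduction}

Since \cite{rob} and \cite{gra}, aggregation of autoregressive processes with random coefficients has served to explain how long memory can emerge from simple micro-dynamics. The scope of this explanation depends on an inverse question: which processes can be obtained in this way? This question was raised by Dacunha-Castelle and Oppenheim (see \citealp{clp}), and \cite{lpps} describe it as the first step of the disaggregation problem. For time series, \cite{clp} study mixtures of AR(1) processes, while \cite{ov} and \cite{df08} describe singularities created by AR($p$) processes. \cite{df06} observe that the mixtures of continuous spectral densities are the lower semicontinuous ones, and they decompose a large class of densities into $C^\infty$ components. These components are not autoregressive.

For random fields, the available results concern particular models. \cite{lav06} obtains anisotropic long memory by aggregation. \cite{lav11}, correcting \cite{azo}, shows that the isotropic four nearest neighbors model of \cite{whi} yields spectral densities that behave like $c|\lambda|^{-\gamma}$ at the origin. \cite{lt} estimate the mixing density from an aggregated field, and \cite{ps} find the scaling limits of aggregated three and four neighbors models with nonnegative coefficients. To our knowledge, the class of all aggregated fields has not been described.

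We describe this class here and find the range of interaction needed to generate it. The coefficients may have any sign and size, provided that the symbol does not vanish on the torus. In dimensions two and three, nearest neighbors already produce everything that autoregressions of any order can produce. In particular, once its four coefficients are allowed to differ, the model of \cite{lav11} generates exactly every centered Gaussian field on $\Z^2$ with a strictly positive, lower semicontinuous spectral density. From dimension four on, the smallest sufficient range is two.

Section \ref{scheme} recalls the aggregation scheme. The characterization is Theorem \ref{th1} in Section \ref{univ}. The obstruction in dimension $d\ge4$, with its sharp exponent, is Theorem \ref{th2} in Section \ref{high}. In Section \ref{iso}, Theorem \ref{th3} determines when nearest neighbors produce all angular profiles of isotropic long memory. The lemmas are proved in the appendix.

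\section{The aggregation scheme on $\Z^d$}\label{scheme}

Throughout, $d\ge2$ and $n=d-1$. We identify the torus $\T^d$ with $[-\pi,\pi]^d$ and write $\lambda=(\lambda',\lambda_d)$ with $\lambda'\in\T^n$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

Let $S\subset\Z^d$ be finite and contain $0$. A \emph{symbol} on $S$ is a function $P(\lambda)=\sum_{k\in S}a_ke^{ik\cdot\lambda}$ with real coefficients. It is \emph{admissible} if it has no zero on $\T^d$. In that case, for a white noise $\zeta$ of variance $\sigma^2>0$, the equation
\begin{equation}\label{ar}
\sum_{k\in S}a_kX_{t-k}=\zeta_t,\qquad t\in\Z^d,
\end{equation}
has a stationary solution. Now let $P$ be random, almost surely admissible and independent of $\zeta$, and assume that
\begin{equation}\label{mix}
f(\lambda)=\frac{\sigma^2}{(2\pi)^d}\,E|P(\lambda)|^{-2}
\end{equation}
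is integrable. If $X^{(1)},X^{(2)},\dots$ are independent copies of $X$, then by the central limit theorem $N^{-1/2}\sum_{m\le N}X^{(m)}$ converges in finite-dimensional distributions to the centered Gaussian field with spectral density \eqref{mix} (see \citealp{lav11}, Section 2). We call this field an \emph{$S$-aggregate} and write $F(d\lambda)=f(\lambda)d\lambda$ for its spectral measure.

All our existence results hold with the usual normalization $a_0=1$, for a suitable deterministic $\sigma^2$. Indeed, any nonzero finite measure on normalized symbols can be made a probability by adjusting $\sigma^2$. The impossibility results need no normalization.

Let $\cN_\rho=\{k\in\Z^d:\sum_j|k_j|\le\rho\}$. The nearest neighbor symbols, those on $\cN_1$, are the functions
\begin{equation}\label{nn}
P(\lambda)=a_0+\sum_{j=1}^d(c_j\cos\lambda_j+i\tilde c_j\sin\lambda_j),\qquad a_0,c_j,\tilde c_j\in\R .
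\end{equation}
We call \eqref{nn} \emph{dominant} if $|a_0|>\sum_j|c_j|$. This holds whenever $\sum_{k\ne0}|a_k|<|a_0|$, hence for the models of \cite{lav11} and \cite{ps}.

\section{Gaussian random fields as aggregated fields}\label{univ}

Let $\cL$ be the set of even, integrable, lower semicontinuous functions $f:\T^d\to(0,+\infty]$. By Fatou's lemma, the function \eqref{mix} belongs to $\cL$. For the converse we need symbols that single out one pair of frequencies $\pm\omega$.

We say that a closed cube $\Omega\subset\T^d$ is \emph{resolved} by $S$ if there are admissible symbols $P_{\eps,\omega}$ on $S$, defined for $\omega\in\Omega$ and small $\eps>0$, with the following properties.
\begin{itemize}
\item[(a)] Their coefficients are continuous in $\omega$, and $|a_0|$ is bounded away from $0$ uniformly in $(\eps,\omega)$.
\item[(b)] For every $\delta>0$, $\ \liminf_{\eps\to0}\inf\{|P_{\eps,\omega}(\lambda)|:\omega\in\Omega,\ \dist(\lambda,\pm\omega)\ge\delta\}>0$.
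\item[(c)] There are a constant $C$ and numbers $M_\eps\to\infty$ (as $\eps\to0$) such that
\[
\inf_{\omega\in\Omega}\int_{\T^d}\frac{d\lambda}{|P_{\eps,\omega}(\lambda)|^2}\ge \frac{M_\eps}{C},\qquad
\sup_{\lambda\in\T^d}\int_\Omega\frac{d\omega}{|P_{\eps,\omega}(\lambda)|^2}\le CM_\eps .
\]
\end{itemize}

\begin{lem}\label{greedy}
Assume that almost every point of $\T^d$ is interior to a cube resolved by $S$. Then every $f\in\cL$ is the spectral density of an $S$-aggregate with $a_0=1$.
\end{lem}

The proof is by successive subtraction, in the spirit of the expansions of positive functions into sums of Poisson kernels by \cite{bw} and \cite{hl}. The main task is to find the symbols.

Let $\omega$ be such that $\sin\omega_j\cos\omega_j\ne0$ for all $j$ and the numbers $\tau_j=\tan^2\omega_j$ are distinct. Almost every $\omega$ is of this kind. After permuting the coordinates, we may assume that $\tau_d$ is the smallest. Put
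\begin{equation}\label{xy}
x_j=\frac{\cos\omega_j(\cos\lambda_j-\cos\omega_j)}{\sin^2\omega_j},\qquad y_j=\frac{\sin\lambda_j}{\sin\omega_j},\qquad\text{so that}\qquad \tau_jx_j^2+2x_j+y_j^2=1 .
\end{equation}
These $d$ ellipses are nested and touch at $(0,\pm1)$. Let $\bar x,\bar y$ be the averages of $x_j,y_j$ over $1\le j\le n$, and define
\begin{equation}\label{sym}
H(\lambda')=(1+\tau_d\bar x)\cos\omega_d+i\bar y\sin\omega_d,\qquad
P_{\eps,\omega}(\lambda)=\sqrt{1+\eps}\,e^{i\lambda_d}-H(\lambda').
\end{equation}
This is a symbol of the form \eqref{nn}. Averaging the identities in \eqref{xy} gives
\begin{equation}\label{key}
Q(\lambda'):=1-|H(\lambda')|^2=\frac{\sin^2\omega_d}{n}\sum_{j=1}^n\Big[(\tau_j-\tau_d)x_j^2+\tau_d(x_j-\bar x)^2+(y_j-\bar y)^2\Big].
\end{equation}
Hence $|H|\le1$ and $P_{\eps,\omega}$ is admissible. With $h=H/\sqrt{1+\eps}$, we also have
\begin{equation}\label{poisson}
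\frac{d\lambda}{|P_{\eps,\omega}(\lambda)|^2}=\frac{2\pi\,d\lambda'}{\eps+Q(\lambda')}\cdot\frac{1-|h|^2}{|e^{i\lambda_d}-h|^2}\frac{d\lambda_d}{2\pi}.
\end{equation}
The second factor is the Poisson probability measure, under which $e^{i\lambda_d}$ has mean $h$ and variance $1-|h|^2\le\eps+Q$. The function $Q$ vanishes quadratically at $\pm\omega'$ and nowhere else. So the mass concentrates at $\pm\omega$ precisely when $|t|^{-2}$ fails to be integrable at the origin of $\R^{d-1}$. The same integrability threshold is known in maximum entropy spectral estimation \citep{lm}.

\begin{lem}\label{resolve}
Almost every point of $\T^d$ is interior to a cube resolved by $S$ in each of these cases:
\begin{itemize}
\item[(i)] $d\le3$ and $S=\cN_1$;
\item[(ii)] $d=2$ and $S=\{(0,0),(1,0),(-1,0),(0,1)\}$;
\item[(iii)] $d\ge2$ and $S=\cN_2$.
\end{itemize}
\end{lem}

Lemmas \ref{greedy} and \ref{resolve}, together with the fact that \eqref{mix} belongs to $\cL$, give the characterization.

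\begin{theo}\label{th1}
Let $Z$ be a centered stationary Gaussian field on $\Z^d$, $d\ge2$. The following are equivalent:
\begin{itemize}
\item $Z$ is an $S$-aggregate for some finite $S$;
\item $Z$ has a spectral density equal almost everywhere to a function of $\cL$;
\item $Z$ is an $\cN_2$-aggregate.
\end{itemize}
If $d\le3$, they are also equivalent to $Z$ being an $\cN_1$-aggregate. If $d=2$, the three neighbors of Lemma \ref{resolve}(ii) suffice.
\end{theo}

\begin{rem}
Two neighbors $k,l$ never suffice in $\Z^2$. If they are collinear, $f$ is constant along a direction. Otherwise $(e^{ik\cdot\lambda},e^{il\cdot\lambda})$ takes all pairs of unimodular values, so admissibility forces one of $|a_0|,|a_k|,|a_l|$ to exceed the sum of the other two. Then $|P|\gtrsim\max|P|$, uniformly in $P$, on any compact set where $k\cdot\lambda$, $l\cdot\lambda$ and $(k-l)\cdot\lambda$ avoid $\pi\Z$. So $f$ is bounded on such a set.
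\end{rem}

\begin{rem}
In the three cases of Lemma \ref{resolve}, no aggregated field determines the law of the coefficients. For any admissible $P_0$ on $S$ with $a_0=1$, the function $f-w|P_0|^{-2}$ belongs to $\cL$ when $w>0$ is small. Hence $P_0$ is an atom of some law that produces $f$, with a suitable $\sigma^2$.
\end{rem}

\section{Nearest neighbors in dimension four and higher}\label{high}

For an admissible $P$, put $\nu(d\lambda)=|P(\lambda)|^{-2}d\lambda$, and let $B_\rho=\{\lambda\in\T^d:\max_j|\lambda_j|\le\rho\}$. On $[0,\pi/2)^d$ we use the coordinates $u_j=\sin\lambda_j$. Fix $0<\kappa<1/4$. For $0<s\le1$, an \emph{$r$-cell at scale $s$} is a subset of $[0,\pi/2)^d$ which, in these coordinates, is a closed cube of side at most $rs$ contained in $[2\kappa s,(1-2\kappa)s]^d$.

\begin{lem}\label{cell}
There is a constant $C=C(d,\kappa)$ such that, for every admissible $P$ on $\cN_1$, all $r,s\in(0,1]$ and every $r$-cell $D$ at scale $s$,
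\[
\nu(D)\le Cr^{d-3}\nu(B_{Cs}).
\]
If $P$ is dominant, $r^{d-3}$ may be replaced by $r^{d-1}$.
\end{lem}

The constant does not depend on $P$, so the inequality survives aggregation.

\begin{theo}\label{th2}
Let $\omega\in\T^d$ have no coordinate in $\frac\pi2\Z$.
\begin{itemize}
\item[(i)] Let $d\ge4$. There is a constant $C=C(d,\omega)$ such that every $\cN_1$-aggregate, and every limit in distribution of $\cN_1$-aggregates, satisfies
\begin{equation}\label{ball}
F(\{|\lambda-\omega|<r\})\le Cr^{d-3}F(\T^d),\qquad r>0 .
\end{equation}
For almost every $\omega$, the exponent cannot be increased. Some Gaussian field whose spectral density is a strictly positive trigonometric polynomial is not a limit of $\cN_1$-aggregates.
\item[(ii)] Let $d\ge2$. For aggregates of dominant symbols, \eqref{ball} holds with exponent $d-1$. So dominant symbols do not generate all of $\cL$ in any dimension $d\ge2$.
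\end{itemize}
\end{theo}

\begin{proof}
The maps $\lambda_j\mapsto-\lambda_j$ and $\lambda_j\mapsto\pi-\lambda_j$ preserve the class \eqref{nn} and dominance, so we may assume $\omega\in(0,\pi/2)^d$. Take $s=1$ and $\kappa$ small. A small ball around $\omega$ lies in a $2r$-cell, and taking expectations in Lemma \ref{cell} gives both upper bounds. For $r$ bounded away from $0$ they are trivial. Convergence in distribution of centered stationary Gaussian fields implies weak convergence of their spectral measures, which preserves the bounds because the ball is open. For any $r$, some even and strictly positive trigonometric polynomial gives at least a third of its mass to the ball. For small $r$ it violates the bounds.

For sharpness, take the deterministic symbol \eqref{sym} with $\eps=(cr)^2$, where $c$ is a small constant. Since $n\ge3$ and $Q\asymp\dist(\lambda',\pm\omega')^2$, the total mass of \eqref{poisson} is bounded uniformly in $\eps$. If $|\lambda'-\omega'|\le cr$, Chebyshev's inequality shows that the Poisson measure gives mass at least $1/2$ to $\{|\lambda_d-\omega_d|<r/2\}$. Thus the ball has mass $\gtrsim r^{n-2}=r^{d-3}$.
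\end{proof}

\begin{rem}
For $d\ge4$, a seasonal singularity $f\gtrsim|\lambda-\omega|^{-\gamma}$ at such a frequency requires $\gamma\le3$ with nearest neighbors. With $\cN_2$, every $\gamma<d$ is possible.
\end{rem}

\section{Isotropic long memory from nearest neighbors}\label{iso}

In \cite{lav06,lav11}, isotropic long memory means that
\begin{equation}\label{lm}
f(\lambda)\sim|\lambda|^{-\gamma}L(1/|\lambda|)\,b(\lambda/|\lambda|)\qquad\text{as }\lambda\to0,
\end{equation}
where $0<\gamma<d$, $L$ is slowly varying and $b$ is continuous on the unit sphere. The isotropic model of \cite{lav11} gives a constant $b$. We call a \emph{profile} any even, strictly positive, continuous $b$, and we set $\mu_{\gamma,b}(d\lambda)=|\lambda|^{-\gamma}b(\lambda/|\lambda|)d\lambda$ on $\R^d$. A field has \emph{memory of type $(\gamma,b)$} if, for some normalization $N(s)>0$,
\begin{equation}\label{type}
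\frac1{N(s)}\int\phi(\lambda/s)F(d\lambda)\longrightarrow\int\phi\,d\mu_{\gamma,b}\qquad\text{as }s\to0
\end{equation}
for every continuous $\phi$ with compact support. This follows from \eqref{lm}. The measure $\mu_{\gamma,b}$ is the spectral measure of a self-similar generalized Gaussian field in the sense of \cite{dob}.

Condition \eqref{type} constrains $F$ only near the origin, so Theorem \ref{th2} does not settle which types occur. We need to know how much mass can lie near a ray. Define the tube
\[
T_{r,s}=\{\lambda\in[0,\pi/2)^d:\ s/3\le u_j\le 2s/3,\ |u_j-u_l|\le rs\text{ for all }j,l\}.
\]
It is covered by $O(1/r)$ $r$-cells at scale $s$, with $\kappa=1/6$. Hence Lemma \ref{cell} gives
\begin{equation}\label{tube5}
\nu(T_{r,s})\le Cr^{d-4}\nu(B_{Cs}).
\end{equation}
Dimension four is critical. There the mass can concentrate near a ray, but only by spreading along it over many scales.

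\begin{lem}\label{tube}
Let $d=4$. There are absolute constants $C,c>0$ such that, for every admissible $P$ on $\cN_1$ and all $R\ge2$, $0<r\le1$, $0<s\le c/R$ and $t\in\{R,1/R\}$,
\[
\nu(T_{r,s})\le CR^{12}r^{1/5}\nu(B_{Cs})+Ct^{-1}\nu(B_{Cts}).
\]
\end{lem}

\begin{lem}\label{ray}
Let $d=4$, and let $\theta$ be a unit vector whose coordinates are nonzero and have distinct moduli. There are admissible symbols $P_\eps$ on $\cN_1$ with $a_0=1$, $0<\eps\le1$, and a constant $c_\theta>0$, such that $\sup_\eps\int|P_\eps|^{-2}<\infty$ and, for every Lipschitz $\phi$ with compact support,
\[
\frac1s\int\frac{\phi(\lambda/s)}{|P_\eps(\lambda)|^2}d\lambda=c_\theta\,\ell_\eps(s)\int_\R\phi(t\theta)dt+O(1),\qquad \ell_\eps(s)=\ln\Big(1+\frac{s^2}{\eps+s^4}\Big).
\]
The error is uniform in $\eps,s\in(0,1]$.
\end{lem}

\begin{theo}\label{th3}
Let $d\ge2$ and $0<\gamma<d$. The following are equivalent:
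\begin{itemize}
\item for every profile $b$, some $\cN_1$-aggregate has memory of type $(\gamma,b)$;
\item $d\le3$, or $d=4$ and $\gamma=3$.
\end{itemize}
When $d\le3$, the spectral density can be taken equal to $|\lambda|^{-\gamma}b(\lambda/|\lambda|)$ near the origin.
\end{theo}

\begin{proof}
For $d\le3$, extend $|\lambda|^{-\gamma}b(\lambda/|\lambda|)$ from a small closed ball to a function of $\cL$ and apply Theorem \ref{th1}.

Let $d\ge5$, or $d=4$ and $\gamma\ne3$. Suppose that an $\cN_1$-aggregate satisfies \eqref{type}, and write $\mu=\mu_{\gamma,b}$. Every compact subset of
\[
T_r=\{\lambda\in(1/3,2/3)^d:|\lambda_j-\lambda_l|<r\text{ for all }j,l\}
\]
lies in $s^{-1}T_{r,s}$ for small $s$. Take expectations in \eqref{tube5} or in Lemma \ref{tube}, divide by $N(s)$ and let $s\to0$. Since $\mu$ is homogeneous of degree $d-\gamma$, we get
\[
\frac{\mu(T_r)}{\mu([-1,1]^d)}\le
\begin{cases}Cr^{d-4}&\text{if } d\ge5,\\ C\inf_{R\ge2}\big(R^{12}r^{1/5}+R^{-|\gamma-3|}\big)&\text{if }d=4,\end{cases}
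\]
with $C$ independent of $b$. The right side tends to $0$ with $r$. But for fixed $r$, as $b$ concentrates at $\pm(1,\dots,1)/\sqrt d$, the left side tends to $\frac12\big((2/3)^{d-\gamma}-(1/3)^{d-\gamma}\big)$. So some profile is not attained.

Finally let $(d,\gamma)=(4,3)$. Then $\mu(\phi)=\frac12\int b(\theta)\int_\R\phi(t\theta)\,dt\,d\theta$. Approximate $b(\theta)d\theta$ weakly by finitely supported measures on directions allowed in Lemma \ref{ray}. This gives measures $\mu_m\to\mu$ vaguely, and finite positive combinations $F_{m,\eps}$ of measures $|P|^{-2}d\lambda$ with $a_0=1$, such that
\[
\Big|\frac1s\int\phi(\lambda/s)F_{m,\eps}(d\lambda)-\ell_\eps(s)\mu_m(\phi)\Big|\le K_m(\phi),\qquad \eps,s\in(0,1].
\]
The sum of the weights in $F_{m,\eps}$ and the mass of $F_{m,\eps}$ are bounded by some $K_m\ge1$, uniformly in $\eps$.

Fix a countable family $(\phi_i)$ of Lipschitz functions with compact support that determines vague convergence. Choose $w_m>0$ so small that $\sum_m w_mK_m<\infty$ and $\sum_mw_mK_m(\phi_i)<\infty$ for every $i$. Then choose $s_m\downarrow0$ in $(0,1]$ with $w_m\ln(1+1/(2s_m^2))\ge m$, and put $\eps_m=s_{m+1}^4$. The measure $F=\sum_mw_mF_{m,\eps_m}$ is the spectral measure of an $\cN_1$-aggregate, and
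\[
\frac1s\int\phi_i(\lambda/s)F(d\lambda)=\sum_mw_m\ell_{\eps_m}(s)\mu_m(\phi_i)+O(1).
\]
The sum $\ell(s)=\sum_mw_m\ell_{\eps_m}(s)$ is finite, and it is at least $m$ on $[s_{m+1},s_m]$. So $\ell(s)\to\infty$ as $s\to0$, while each of its terms tends to $0$. Since $\mu_m(\phi_i)\to\mu(\phi_i)$, we obtain \eqref{type} with $N(s)=s\ell(s)$.
\end{proof}

\begin{rem}
The negative part of Theorem \ref{th3} applies to the pointwise definition \eqref{lm} as well. In the case $(d,\gamma)=(4,3)$ we prove \eqref{type}, and we do not claim \eqref{lm}.
\end{rem}

\appendix

\section{Proof of Lemma \ref{greedy}}

Let $\Omega$ be a resolved cube and $f\in\cL$. Since $f$ is an increasing limit of even, positive, continuous functions, there is such a function $\psi\le f$ with $\int_\Omega\psi\ge\frac12\int_\Omega f$. Put
\[
g(\lambda)=\frac1{4CM_\eps}\int_\Omega\frac{\psi(\omega)\,d\omega}{|P_{\eps,\omega}(\lambda)|^2}.
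\]
This function is even and continuous. Choose $\delta$ so that $\psi(\omega)\le2\psi(\lambda)$ whenever $\dist(\lambda,\pm\omega)<\delta$. By (b) and (c), $g\le\psi/2+O(1/M_\eps)$ uniformly. So for small $\eps$ we have $g<\psi$, and
\begin{equation}\label{step}
f-g\in\cL,\qquad \int_{\T^d}g\ge\frac1{8C^2}\int_\Omega f .
\end{equation}
Divide each symbol by its coefficient $a_0$. By (a), $g$ becomes a mixture of functions $|P|^{-2}$ with $a_0=1$, under a measure of total mass $O(1/M_\eps)$. This mass is as small as we wish.

Choose countably many resolved cubes that cover almost all of $\T^d$, and list them as $\Omega_1,\Omega_2,\dots$ so that each appears infinitely often. Start from $f_1=f$. At step $m$, apply the construction to $f_m$ and $\Omega_m$, with mixing mass at most $2^{-m}$, and set $f_{m+1}=f_m-g_m$. Since $\sum_m\int g_m\le\int f$, we have $\int g_m\to0$. By \eqref{step}, $\int_\Omega f_m\to0$ along the steps that use a given cube $\Omega$. The sequence $f_m$ decreases, so it tends to $0$ almost everywhere. Thus $f=\sum_mg_m$ almost everywhere, and the total mixing measure is finite. \qed

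\section{Proof of Lemma \ref{resolve}}

Constants in this section may depend on $\Omega$.

(i) Let $\Omega$ be a small closed cube on which $\sin\omega_j\cos\omega_j\ne0$ for all $j$ and $\tau_d<\tau_j$ for $j\le n$. We use \eqref{sym}. Its constant coefficient is $-\cos\omega_d\,(1-\frac1n\sum_{j\le n}\tau_d/\tau_j)\ne0$, which gives (a).

By \eqref{key}, $Q=0$ if and only if all $x_j$ vanish and all $y_j$ are equal ($j\le n$), that is, $\lambda'=\pm\omega'$. Near these two points $\sum_{j\le n} x_j^2\asymp\Delta^2$, where $\Delta=\dist(\lambda',\pm\omega')$. By smoothness and compactness, $Q\asymp\Delta^2$ on $\T^n$, uniformly in $\omega\in\Omega$. Since $H(\pm\omega')=e^{\pm i\omega_d}$, the symbol $P_{0,\omega}$ vanishes only at $\pm\omega$. This gives (b), again by compactness.

Let
\[
M_\eps=\int_{\{t\in\R^n:|t|\le1\}}\frac{dt}{\eps+|t|^2},
\]
which tends to infinity because $n\le2$. The first bound in (c) follows from \eqref{poisson}. For the second, (b) lets us assume that $\lambda$ is so close to $\pm\Omega$ that $|\sin\lambda_d|\gtrsim1$. We have $|P_{\eps,\omega}|\ge\sqrt{1+\eps}-|H|\gtrsim\eps+\Delta^2$. Moreover
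\[
v:=\frac{\im P_{\eps,\omega}(\lambda)}{\sin\omega_d}=\sqrt{1+\eps}\,\frac{\sin\lambda_d}{\sin\omega_d}-\bar y .
\]
Neither $\bar y$ nor $\Delta$ depends on $\omega_d$, and $|\partial v/\partial\omega_d|\gtrsim1$. Therefore
\[
\int\frac{d\omega_d}{|P_{\eps,\omega}(\lambda)|^2}\lesssim\int_\R\frac{dv}{(\eps+\Delta^2)^2+v^2}=\frac\pi{\eps+\Delta^2}.
\]
Integrating over $\omega'$ completes (c).

(ii) For $d=2$, whichever of $\tau_1,\tau_2$ is smaller, the symbols of (i) have $|c_2|\asymp|\tilde c_2|\asymp1$. Multiply their imaginary part by $c_2/\tilde c_2$. This removes the term $e^{-i\lambda_2}$, keeps $a_0$, and changes $|P|$ by a factor $\asymp1$.

(iii) Let all $\sin\omega_j$ be nonzero on $\Omega$. With $y_j$ as in \eqref{xy}, put
\[
q(\lambda,\omega)=\sum_{j=1}^d\big[(\cos\lambda_j-\cos\omega_j)^2+(y_j-y_d)^2\big],\qquad P_{\eps,\omega}(\lambda)=q(\lambda,\omega)-\eps+i\eps^d\sin\lambda_d .
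\]
The real part is even and the imaginary part is odd, so this is a symbol on $\cN_2$, with $a_0\ge d/2-\eps$. As in (i), $q\asymp\dist(\lambda,\pm\omega)^2$ for $\omega$ near $\Omega$. For small $\eps$, the equality $q=\eps$ forces $\sin\lambda_d\ne0$. This gives admissibility, (a) and (b).

On the diagonal $\lambda=\omega$, the Hessian of $q$ in either variable is positive definite. So for a unit vector $e$ and $0<\rho\le\delta$ with $\delta$ small, both $q(\omega+\rho e,\omega)$ and $q(\lambda,\lambda+\rho e)$ are $\asymp\rho^2$, and their derivatives in $\rho$ are $\asymp\rho$. Use polar coordinates and take $q$ as the radial variable. Together with (b) and the evenness of $|P_{\eps,\omega}|$, this gives (c) with
\[
M_\eps=\int_0^1\frac{q^{d/2-1}\,dq}{(q-\eps)^2+\eps^{2d}}\gtrsim\eps^{-d/2-1}.
\]
\qed

\section{Proof of Lemma \ref{cell}}\label{appcell}

Constants in this section depend only on $d$ and $\kappa$. A prime on a set denotes its projection on the first $n$ coordinates.

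\emph{Step 1: the form of a non-dominant symbol.}
Let $K_j=\{c_jx+i\tilde c_jy:x^2+y^2\le1\}$. Its boundary in $\mathbb C$ is $E_j=\{c_j\cos t+i\tilde c_j\sin t:t\in\T\}$, also when $K_j$ is a segment or a point. If $P$ is not dominant, there are $w_j\in K_j$ with $a_0+\sum w_j=0$. As long as two of the $w_j$ are interior points, move them by opposite vectors until one reaches the boundary. At the end exactly one is interior, since $P$ has no zero. Permute the coordinates so that it is $w_d$.

Then $c_d\tilde c_d\ne0$. The connected set $-a_0-E_1-\dots-E_n$ meets the interior of $K_d$ and misses $E_d$, so it lies in that interior. With the conventions $\lambda_0=0$ and $\beta_0=0$, this means that
\begin{equation}\label{nested}
P=c_d(\cos\lambda_d-\xi)+i\tilde c_d(\sin\lambda_d-\eta),\qquad \xi=\sum_{j=0}^n\alpha_j\cos\lambda_j,\quad\eta=\sum_{j=0}^n\beta_j\sin\lambda_j,
\end{equation}
where $Q:=1-\xi^2-\eta^2>0$ on $\T^n$. Multiplying $P$ by a constant, we assume $|c_d\tilde c_d|=2\pi$.

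\emph{Step 2: integration in $\lambda_d$.}
We use the classical description of the Poisson kernel by chords. Write $e^{i\lambda_d}=\xi+i\eta+\rho(\vartheta)e^{i\vartheta}$ with $\rho>0$, and let $\rho_*(\vartheta)=\rho(\vartheta+\pi)$. Then
\[
\rho\rho_*=Q,\qquad d\lambda_d=\frac{2\rho}{\rho+\rho_*}\,d\vartheta,\qquad |P|^2=\rho^2(c_d^2\cos^2\vartheta+\tilde c_d^2\sin^2\vartheta).
\]
Pairing $\vartheta$ with $\vartheta+\pi$ gives
\begin{equation}\label{marg}
\int_\T\frac{d\lambda_d}{|P|^2}=\frac1Q\int_\T\frac{d\vartheta}{c_d^2\cos^2\vartheta+\tilde c_d^2\sin^2\vartheta}=\frac1Q,\qquad\int_\T\frac{\cos\lambda_d-\xi}{|P|^2}\,d\lambda_d=0 .
\end{equation}
So under $\nu$, given $\lambda'$, the mean of $1-\cos\lambda_d$ is $1-\xi$. Since $1-\cos\lambda_d\ge2\lambda_d^2/\pi^2$, Markov's inequality yields, for $a>0$ and Borel $A$,
\begin{equation}\label{markov}
\int_A\frac{d\lambda'}Q\le2\nu(B_{4a})\qquad\text{if }A\subset B_a'\text{ and }1-\xi\le a^2\text{ on }A .
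\end{equation}

\emph{Step 3: $Q$ is a sum of squares of binomials.}
For $t\in[0,1]$, maximize $\pm\sqrt t\,\xi+\sqrt{1-t}\,\eta$ over $\lambda'$ and the sign. This gives $\sum_{j=0}^n(t\alpha_j^2+(1-t)\beta_j^2)^{1/2}<1$. In particular $\sum|\alpha_j|<1$ and $\sum|\beta_j|<1$. For small $\delta>0$, the functions $G_j(t)=(t\alpha_j^2+(1-t)\beta_j^2+\delta)^{1/2}$ still have sum $G(t)<1$.

Let $t_*$ maximize $G$ on $[0,1]$, and put
\[
p_j=\frac{G_j(t_*)}{G(t_*)},\qquad U=\sum_{j=0}^n\frac{\alpha_j^2+\delta}{p_j},\qquad V=\sum_{j=0}^n\frac{\beta_j^2+\delta}{p_j}.
\]
Then $\sum p_j=1$, $t_*U+(1-t_*)V=G(t_*)^2$ and $U-V=2G(t_*)G'(t_*)$. By the first order condition, the affine function $tU+(1-t)V$ is maximal on $[0,1]$ at $t_*$. Hence $U,V<1$. Now
\[
Q=Q_c\big((\cos\lambda_j)_j\big)+Q_s\big((\sin\lambda_j)_j\big),\qquad Q_c(x)=\sum_j p_jx_j^2-\Big(\sum_j\alpha_jx_j\Big)^2,
\]
where $Q_s$ is defined in the same way with $\beta_j$. With $m_j=\alpha_j/p_j$, we have $\sum p_jm_j^2<1$, and Lagrange's identity reads
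\begin{equation}\label{lagr}
Q_c(x)=\Big(1-\sum_j p_jm_j^2\Big)\sum_j p_jx_j^2+\sum_{j<l}p_jp_l(m_lx_j-m_jx_l)^2 .
\end{equation}
The same holds for $Q_s$.

Suppose that each $x_j$ ranges over a positive interval whose endpoints have bounded ratio. Then $x_j^2$ is comparable to a constant, and so is $(m_lx_j-m_jx_l)^2$ if $m_jm_l\le0$. If $m_jm_l>0$, this square is comparable to a constant multiple of $(m_l^2x_j^2-m_j^2x_l^2)^2$. Thus, on such a box,
\begin{equation}\label{aff}
Q_c(x)\text{ and }Q_s(x)\text{ are comparable to sums of squares of affine functions of }(x_j^2)_j,
\end{equation}
with comparison constants that depend only on the ratio bound.

\emph{Step 4: two cases.}
Let $W=\{\lambda\in[0,\pi/2)^d:\kappa s\le u_j\le(1-\kappa)s\text{ for all }j\}$, so that $D\subset W\subset B_{2s}$. We may assume that $r$ is small. On $W$ we have $\sin\lambda_j\asymp s$, $\cos\lambda_j\asymp1$ and $1-\cos\lambda_j\asymp s^2$.

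If $P$ is dominant, then $|\re P|=(|a_0|-\sum|c_j|)+\sum|c_j|(1\pm\cos\lambda_j)$, so $|\re P|$ is comparable to a constant on $W$. Otherwise \eqref{nested} holds, and
\begin{equation}\label{harn}
1-\xi=\Big(1-\alpha_0-\sum_{j=1}^n|\alpha_j|\Big)+\sum_{j=1}^n|\alpha_j|(1\pm\cos\lambda_j)
\end{equation}
is a sum of nonnegative terms, each comparable to a constant on $W'$. If $1-\xi\ge2s^2$ on $W'$, then $\cos\lambda_d-\xi\asymp1-\xi$ on $W$, because $1-\cos\lambda_d\le s^2$. So one of the following holds:
\begin{itemize}
\item[(I)] $|\re P|$ is comparable to a constant on $W$; this includes all dominant symbols;
\item[(II)] \eqref{nested} holds and $1-\xi\lesssim s^2$ on $W'$.
\end{itemize}

In case (I), $|P|^2\asymp a^2+(\sum\tilde c_ju_j)^2$ on $W$ for some $a>0$. In the coordinates $u$, stretch $D$ about one of its points by a factor $\asymp1/r$ in $d-1$ orthonormal directions orthogonal to $(\tilde c_j)_j$, so that the image stays in $W$. This preserves $\sum\tilde c_ju_j$ and multiplies volume by a factor $\asymp r^{1-d}$. Since $d\lambda\asymp du$ on $W$,
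\begin{equation}\label{flat}
\nu(D)\lesssim r^{d-1}\nu(W).
\end{equation}

In case (II), use the coordinates $z=(u_1^2,\dots,u_n^2)$ on $W'$, in which $d\lambda'\asymp s^{-n}dz$. By \eqref{aff}, $Q\asymp|\Phi(z)|^2$ on $W'$ for an affine map $\Phi$ with values in a Euclidean space. Let $z_0$ minimize $|\Phi|$ on $D'$. For some $K\ge1$ with $K\asymp1/r$, the dilation $z\mapsto z_0+K(z-z_0)$ maps $D'$ into $W'$. For $z\in D'$,
\[
|\Phi(z_0+K(z-z_0))|\le K|\Phi(z)|+(K-1)|\Phi(z_0)|\le2K|\Phi(z)| .
\]
A change of variables, and then \eqref{markov}, give
\begin{equation}\label{dil}
\int_{D'}\frac{d\lambda'}Q\lesssim r^{n-2}J,\qquad\text{where}\quad J:=\int_{W'}\frac{d\lambda'}Q\lesssim\nu(B_{Cs}).
\end{equation}
By \eqref{marg}, $\nu(D)\le\int_{D'}d\lambda'/Q$. Since $n-2=d-3$, the lemma follows. \qed

\section{Proof of Lemma \ref{tube}}

We keep the notation of Appendix \ref{appcell}, with $n=3$ and $\kappa=1/6$, and write $T=T_{r,s}$. All constants are absolute. In case (I), covering $T$ by cells and using \eqref{flat} gives $\nu(T)\lesssim r^2\nu(W)$, which is enough. So assume (II). By \eqref{marg}, it suffices to bound $\int_{T'}d\lambda'/Q$.

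We regard $Q$ as a function of $u\in[0,1/2]^3$, where $du\asymp d\lambda'$. Order the coordinates so that $p_1\ge p_2\ge p_3$, and put $\Lambda=p_3s^2$ and $\delta=R^{-12}$. The forms $Q_c$ and $Q_s$ are nonnegative and bounded by $\sum p_jx_j^2$. The triangle inequality therefore gives
\begin{equation}\label{lip}
\big|\sqrt{Q(u)}-\sqrt{Q(\tilde u)}\big|^2\lesssim\sum_{j=1}^3p_j(u_j-\tilde u_j)^2 .
\end{equation}

\emph{Step 1: the part where $Q$ is not small.}
Let $0<a\le1$. If $u\in T'$ and $Q(u)\ge a\Lambda$, then \eqref{lip} shows that $Q\lesssim Q(u)/a$ on the whole segment of $W'$ through $u$ parallel to the third axis. This segment has length $\asymp s$, and it meets $T'$ in length at most $2rs$. By Fubini's theorem,
\begin{equation}\label{big}
\int_{T'\cap\{Q\ge a\Lambda\}}\frac{du}Q\lesssim\frac raJ .
\end{equation}
If $Q\ge\delta\Lambda$ on $T'$, the lemma follows from \eqref{big} and \eqref{dil}. From now on, let $Q(u^*)<\delta\Lambda$ for some $u^*\in T'$.

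\emph{Step 2: a normal form.}
Put $\tilde m_j=\beta_j/p_j$. Since $\sum p_j\tilde m_j^2<1$,
\begin{equation}\label{proj}
Q(u)\ge Q_s(0,u)\ge\min_{y\in\R}\sum_{j=1}^3p_j(u_j-y\tilde m_j)^2 .
\end{equation}
At $u^*$ this gives a $y$ with $|u_j^*-y\tilde m_j|\le\sqrt\delta\,s\le s/64$ for all $j$. Hence $y\tilde m_j\in[s/4,3s/4]$, and $e_j:=\tilde m_j/\tilde m_1\in[1/3,3]$. Put $v_j=u_j-e_ju_1$ for $j=2,3$, and $g(x)=Q(x,e_2x,e_3x)$.

For every $y$ we have $v_j=(u_j-y\tilde m_j)-e_j(u_1-y\tilde m_1)$. As $p_j\le p_1$, \eqref{proj} gives $p_2v_2^2+p_3v_3^2\lesssim Q(u)$. Combining this with \eqref{lip},
\begin{equation}\label{normal}
Q(u)\asymp p_2v_2^2+p_3v_3^2+g(u_1),\qquad u\in[0,1/10]^3 .
\end{equation}

On $[0,1/10]$, $g$ is comparable to a polynomial of degree at most four. Indeed its sine part is a multiple of $x^2$, and \eqref{aff} applies to its cosine part. Let $I=[s/3,2s/3]$ and $M=\max_Ig$, and let $x_i$ be the real parts of the roots of that polynomial. Factorization and the equivalence of norms on polynomials of degree at most four give, respectively,
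\begin{equation}\label{poly}
g(x)\gtrsim M\prod_i\min\Big(1,\frac{|x-x_i|}s\Big)\ \text{ on }I,\qquad g\lesssim R^4M\ \text{ on }[0,Rs].
\end{equation}

\emph{Step 3: the case $M\ge\delta\Lambda$.}
Let $\rho=r^{1/5}\ge r$. The part of $T'$ where $u_1$ is within $\rho s$ of some $x_i$ is covered by the projections of $O(1)$ $\rho$-cells. By \eqref{dil} it contributes $\lesssim\rho J$. On the rest of $T'$, \eqref{normal} and \eqref{poly} give $Q\gtrsim\rho^4\delta\Lambda$, so by \eqref{big} it contributes $\lesssim r\rho^{-4}\delta^{-1}J$. The total is $\lesssim R^{12}r^{1/5}J$, as required.

\emph{Step 4: the case $M<\delta\Lambda$.}
For $a,m>0$,
\begin{equation}\label{log}
0\le\sqrt{p_2p_3}\int_{[0,a]^2}\frac{dv_2\,dv_3}{p_2v_2^2+p_3v_3^2+m}-\frac\pi4\ln\Big(1+\frac{p_3a^2}m\Big)\lesssim1 .
\end{equation}
Indeed, in the variables $\sqrt{p_j}v_j$, the domain contains a quarter disc of radius $\sqrt{p_3}\,a$ and lies in a half-strip of that width. On $T'$ we have $|v_j|\le2s$, and \eqref{poly} gives $\int_I\ln(M/g)\lesssim s$. Since $\Lambda/M\ge2^{12}$, it follows that
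\begin{equation}\label{up}
\int_{T'}\frac{du}Q\lesssim\frac1{\sqrt{p_2p_3}}\int_I\Big(1+\ln\frac\Lambda{g(x)}\Big)dx\lesssim\frac s{\sqrt{p_2p_3}}\ln\frac\Lambda M .
\end{equation}

Let $A=\{u:\ u_1,v_2,v_3\in[0,ts]\}$. It is contained in $[0,4ts]^3$, hence in $[0,1/10]^3$ if $c$ is small. We have $t^2R^{-4}\ge\delta^{1/2}\ge(M/\Lambda)^{1/2}$. So \eqref{normal}, \eqref{poly} and \eqref{log} give
\begin{equation}\label{low}
\int_A\frac{du}Q\gtrsim\frac{ts}{\sqrt{p_2p_3}}\ln\Big(1+\frac{t^2\Lambda}{R^4M}\Big)\ge\frac{ts}{2\sqrt{p_2p_3}}\ln\frac\Lambda M .
\end{equation}

On $A$ we have $|\eta|\le4ts$ and $Q\lesssim t^2s^2+R^4M\lesssim t^2s^2$. Comparing each term of \eqref{harn} with its size on $W'$ gives $1-\xi\lesssim R^2s^2$ on $A$, so $\xi>0$ there if $c$ is small. Hence $1-\xi\le1-\xi^2=Q+\eta^2\lesssim t^2s^2$ on $A$. Now \eqref{up}, \eqref{low} and \eqref{markov} yield $\int_{T'}du/Q\lesssim t^{-1}\nu(B_{Cts})$. \qed

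\section{Proof of Lemma \ref{ray}}

Constants in this section depend only on $\theta$ and $\phi$. Assume that $|\theta_4|$ is the smallest modulus. For $j\le3$ put
\[
x_j=\frac{1-\cos\lambda_j}{\theta_j^2},\qquad y_j=\frac{\sin\lambda_j}{\theta_j},\qquad\text{so that}\qquad 2x_j=\theta_j^2x_j^2+y_j^2 .
\]
Let $\bar x,\bar y$ be their averages, $H=1-\theta_4^2\bar x+i\theta_4\bar y$ and $P_\eps=\sqrt{1+\eps}\,e^{i\lambda_4}-H$. As in \eqref{key},
\begin{equation}\label{key2}
Q:=1-|H|^2=\frac{\theta_4^2}3\sum_{j=1}^3\Big[(\theta_j^2-\theta_4^2)x_j^2+\theta_4^2(x_j-\bar x)^2+(y_j-\bar y)^2\Big].
\end{equation}
Thus $P_\eps$ is admissible, \eqref{poisson} holds for it, and $Q$ vanishes only at $\lambda'=0$. The constant coefficient $\frac13\sum_{j\le3}\theta_4^2/\theta_j^2-1$ is nonzero and does not depend on $\eps$. So normalizing $P_\eps$ only changes $c_\theta$.

Near $\lambda'=0$ use the coordinates $t=\bar y$ and $v=(y_j-\bar y)_{j\le3}$, where $v$ ranges over a plane. There $Q\gtrsim|v|^2+t^4$, so $\int_{\T^3}d\lambda'/Q<\infty$. This proves the bound on the total mass, and also the asymptotic formula when $s$ is bounded away from $0$.

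Let $s$ be small. For a large constant $K$, we may restrict $\lambda'$ to $\Pi=\{|t|\le Ks,\ |v|\le Ks\}$, and $\phi(t\theta/s)=0$ for $|t|>Ks$. On $\Pi$ we have $d\lambda'=c'(1+O(s^2))\,dt\,dv$ with $c'>0$, and
\[
\lambda_j=t\theta_j+O(|v|+s^2)\quad(j\le3),\qquad h=e^{it\theta_4}+O(\eps+s^2).
\]
Under the Poisson measure in \eqref{poisson}, the mean of $|\lambda-t\theta|$ is therefore $O(\sqrt{\eps+Q}+s^2)$. Replacing $\phi(\lambda/s)$ by $\phi(t\theta/s)$, and $d\lambda'$ by $c'dt\,dv$, changes $\int\phi(\lambda/s)|P_\eps|^{-2}d\lambda$ by at most a constant times
\[
\frac1s\int_\Pi\frac{dt\,dv}{|v|}+s\int_\Pi\frac{dt\,dv}Q=O(s).
\]

By \eqref{key2}, on $\Pi$ we can write $\eps+Q=\theta_4^2|v|^2/3+\Gamma$ with $\eps+t^4\lesssim\Gamma\lesssim\eps+s^4$. Integrate in polar coordinates with each of these two bounds, and use $|\ln(1+ax)-\ln(1+x)|\le|\ln a|$ for $a,x>0$. This gives
\[
\int_{|v|\le Ks}\frac{dv}{\eps+Q}=\frac{3\pi}{\theta_4^2}\,\ell_\eps(s)+O\big(1+\big|\ln|t/s|\big|\big).
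\]
Multiplying by $2\pi c'\phi(t\theta/s)$ and integrating over $|t|\le Ks$ proves the lemma. \qed

\end{document}
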